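\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Actuator Placement under Controllability Constraints:\\ Performance Guarantees beyond $1-e^{-\gamma}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Placing actuators so that a network is structurally controllable and cheap to steer leads to the maximization of a nondecreasing set function with submodularity ratio $\gamma$ over a matroid. Guo, Karaca, Summers and Kamgarpour proved the guarantee $\gamma^3/(\gamma^3+1)$ for this problem, and the best guarantee known today is $1-e^{-\gamma}$. We exceed it on every matroid, with no further assumption on the objective. If the matroid has density $d<1$, a randomized polynomial-time algorithm attains, up to any prescribed error, the larger of $1-(1-d)^{\gamma/d}$ and a second explicit ratio that is at least $\gamma/(\gamma+1-d)$. At density $1/2$ this gives $1-(1+\gamma)^{-2}$, about twice the previous guarantee for small $\gamma$. We then prove lower bounds on the number of function evaluations. For $d\le1/2$ the guarantee is optimal, except in a narrow window of parameters where it is within $0.01$ of optimal. For submodular objectives it is optimal at every density.
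\end{abstract}

\section{Introduction}
The energy needed to control a network depends strongly on which nodes receive inputs. Guo, Karaca, Summers and Kamgarpour~\cite{guo19,guo21} considered choosing $K$ such nodes to minimize the average control energy while keeping the network structurally controllable. They cast this task as the maximization of a $\gamma$-submodular function over a matroid. Their main theorem states that the greedy algorithm recovers a fraction $\gamma^3/(\gamma^3+1)$ of the optimal gain.

Stronger guarantees are available for this class. Gatmiry and Gomez-Rodriguez~\cite[Theorem~9]{gatmiry} proved $\gamma/(1+\gamma)$ for the greedy algorithm. Lu et al.~\cite{lu} reached $1-e^{-\gamma}$, up to an arbitrarily small error, by distorted local search, and Fu et al.~\cite{fu} recently obtained the same ratio with a Poisson exchange process. To our knowledge, this is the best published guarantee. It does not depend on the matroid, so it is the same whether we may actuate a handful of nodes or half of the network.

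For submodular objectives, it is known how to profit from a generous constraint. Feldman, Naor and Schwartz~\cite{fns} obtained $1-(1-d)^{1/d}$ for constraints of density $d$, improving on the ratio $1/(2-d)$ of Dobzinski and Schapira~\cite{ds} for welfare maximization with $1/d$ players. Filmus, Schwartz and Smal~\cite{fss} showed that $1-(1-d)^{1/d}$ is optimal under a cardinality constraint when $1/d$ is an integer. However, the method of~\cite{fns} uses submodularity to round a fractional solution without loss. For $\gamma<1$, the continuous approach of~\cite{gong} loses a factor $\gamma(1-1/e)$ at this step. Our first goal is therefore a density-dependent guarantee for every $\gamma$ and every matroid. Our second goal is to find out how large such a guarantee can be.

We make three contributions. First, we prove a guarantee $\psi(\gamma,d)$ that exceeds $1-e^{-\gamma}$ on every matroid, see Theorem~\ref{thm:main}. It is the larger of two ratios. One extends the ratio of~\cite{fns}. The other comes from a weighted comparison of additions and removals, and it is the better one for small $\gamma$. Second, we show that $\psi$ is optimal for $d\le1/2$ outside a narrow window of parameters, see Theorem~\ref{thm:hard}. Third, the two theorems together give the optimal ratio for submodular objectives at every density. For instance, at $d=3/4$ it is $0.866$, whereas~\cite{fns,fss} give $0.843$.

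Section~\ref{sec:form} states the problem, and Section~\ref{sec:struct} collects the properties of the objective and of the constraint that we need. Section~\ref{sec:guar} proves the guarantee and Section~\ref{sec:tight} studies its tightness. Section~\ref{sec:impl} discusses implementation and compares the guarantees numerically.

\section{Problem Formulation}\label{sec:form}
This section recalls the model of~\cite{guo19} and the class of problems that contains it.

\subsection{System Model}
The network has a node set $V$ of size $n$ and a system matrix $A\in\R^{n\times n}$. As in~\cite{guo21}, its graph is strongly connected. An actuator set $S\subset V$ with indicator vector $\one_S$ gives the input matrix $B(S)=\operatorname{diag}(\one_S)$. The set $S$ is \emph{capable} if some pair with the zero pattern of $(A,B(S))$ is controllable. For $T,\epsilon>0$, the energy metric is
\[
F(S)=\operatorname{tr}\big((W_T(S)+\epsilon I)^{-1}\big),\qquad W_T(S)=\int_0^Te^{At}B(S)B(S)^\top e^{A^\top t}\,dt .
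\]

\subsection{Problem Statement}
The actuator placement problem asks for a capable set of size $K$ that minimizes $F$. By~\cite[Lemma~2 and Proposition~1]{guo21}, the subsets of capable sets of size $K$ form a matroid, and $f=F(\emptyset)-F$ is increasing and $\gamma$-submodular for some $\gamma>0$. The problem is thus an instance of
\begin{equation}\label{eq:prob}
\begin{aligned}
&\max_{S\subset V}&&f(S),\quad f\text{ nondecreasing and $\gamma$-submodular},\\
&\ \mathrm{s.t.}&&S\in\F,\quad (V,\F)\text{ a matroid}.
\end{aligned}
\end{equation}
We study Problem~\eqref{eq:prob} in full generality and denote an optimal set by $S^*$. We normalize $f(\emptyset)=0$ and delete the nodes that belong to no independent set. An algorithm may evaluate $f$ and test independence. Running times count these calls and arithmetic operations on real numbers.

\section{Characterization of Problem Structure}\label{sec:struct}
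We use the same property of the objective as~\cite{guo19}. The improvement comes from a parameter that every matroid has.

\subsection{Properties of the Objective}
Write $\rho_v(S)=f(S\cup\{v\})-f(S)$.
\begin{definition}
Let $\gamma\in(0,1]$. A nondecreasing function $f$ is \emph{$\gamma$-submodular} if
\begin{equation}\label{eq:gamma}
\gamma\rho_v(S')\le\rho_v(S)\qquad\text{for all }S\subset S'\subset V\setminus\{v\}.
\end{equation}
\end{definition}
The largest such $\gamma$ is the submodularity ratio of~\cite{guo19}, which~\cite{fu} calls the diminishing-returns ratio. Let $f_{\max}=\max_vf(\{v\})$. Then $f_{\max}\le f(S^*)$, and by~\eqref{eq:gamma} every marginal gain lies in $[0,f_{\max}/\gamma]$.

\subsection{Properties of the Constraint Set}
Let $r$ be the rank function and let $P$ be the convex hull of the vectors $\one_S$, $S\in\F$. For a vector $y$, write $y(U)=\sum_{v\in U}y_v$. By Edmonds' theorem~\cite{schrijver}, $P=\{y\ge0: y(U)\le r(U)\text{ for all }U\subset V\}$. The following parameter is the density of $P$ in the sense of~\cite{fns}.

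\begin{definition}
The \emph{density} of the matroid is $d=\min_{\emptyset\ne U\subset V}r(U)/|U|$.
\end{definition}
It follows that $[0,d]^n\subset P$. If $V\in\F$, then $V$ is optimal. We exclude this case, so that $1/n\le d\le1-1/n$.

\begin{lemma}\label{lem:dens}
In the actuator placement problem, let $K_0$ be the smallest size of a capable set. If $K_0<K<n$, then $(K-K_0)/n\le d\le K/n$.
\end{lemma}
\begin{proof}
Supersets of capable sets are capable, so every set of at most $K-K_0$ nodes is independent. Hence $r(U)\ge\min\{|U|,K-K_0\}\ge|U|(K-K_0)/n$. For the upper bound, take $U=V$.
\end{proof}

We also need a tool for turning a point of $P$ into a random independent set. We use the barycentric coordinates defined by volumes in the polar body, known as Wachspress coordinates~\cite{ju}. The property we need is a coupling form of the weak negative regression of Qiu and Singla~\cite{qs}, and we prove it in full.

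\begin{lemma}\label{lem:sample}
Suppose that $x+[-\zeta,\zeta]^n\subset P$ with $\zeta>0$. There are a random set $Z\in\F$ and random sets $Z_v^-\subset Z_v^+\subset V\setminus\{v\}$, $v\in V$, such that for each $v$, conditionally on $(Z_v^-,Z_v^+)$,
\begin{equation}\label{eq:couple}
Z=Z_v^-\cup\{v\}\ \text{ with probability }x_v,\qquad Z=Z_v^+\ \text{ otherwise}.
\end{equation}
These sets can be sampled jointly within total variation distance $\xi$ in time polynomial in $n$, $1/\zeta$ and $\log(1/\xi)$.
\end{lemma}
\begin{proof}
For $\theta\in\R^n$, let $h(\theta)=\max_{S\in\F}\theta(S)-\langle\theta,x\rangle$. This function is convex and positively homogeneous, and $\zeta\|\theta\|_1\le h(\theta)\le\|\theta\|_1$. Draw $\theta$ with probability density proportional to $e^{-h(\theta)}$, and let $Z$ maximize $\theta(S)$ over $\F$. Among the sets $S\subset V\setminus\{v\}$, let $Z_v^+$ maximize $\theta(S)$ subject to $S\in\F$, and let $Z_v^-$ maximize it subject to $S\cup\{v\}\in\F$. All maximizers are almost surely unique, and $Z_v^\pm$ do not depend on $\theta_v$.

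For $u\neq v$, let $L_u=\{w\ne v:\theta_w>\theta_u\}$. By the greedy algorithm for linear objectives, $u\in Z_v^+$ exactly when $\theta_u>0$ and $L_u$ does not span $u$. Likewise, $u\in Z_v^-$ exactly when $\theta_u>0$ and $L_u\cup\{v\}$ does not span $u$. Hence $Z_v^-\subset Z_v^+$.

Fix all coordinates but $\theta_v$, and put $z=\theta_v+\theta(Z_v^-)-\theta(Z_v^+)$. Then $Z=Z_v^-\cup\{v\}$ if $z>0$, and $Z=Z_v^+$ if $z<0$. Up to an additive constant, $h(\theta)=\max\{z,0\}-x_vz$. The half-lines $z>0$ and $z<0$ therefore have masses proportional to $1/(1-x_v)$ and $1/x_v$. This gives~\eqref{eq:couple}.

All the sets depend only on the direction of $\theta$. In polar coordinates, this direction has probability density proportional to $h^{-n}$ on the unit sphere, and so does the direction of a uniform point of $\{h\le1\}$. This convex body lies between the centered balls of radii $n^{-1/2}$ and $1/\zeta$, and membership is tested by the greedy algorithm. Given a membership test, a convex body lying between two known concentric balls can be sampled uniformly within distance $\xi$ in time polynomial in $n$, the ratio of the radii and $\log(1/\xi)$~\cite{lv}.
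\end{proof}

\section{Performance Guarantee}\label{sec:guar}
For $c\in(0,1)$, define $\psi(\gamma,c)=\max\{\psi_1(\gamma,c),\psi_2(\gamma,c)\}$, where
\[
\psi_1=1-(1-c)^{\gamma/c},\qquad\psi_2=\frac{\gamma}{\gamma+\Lambda},\qquad
\Lambda=\begin{cases}\dfrac{1-c}{1+\gamma c},&c\le\dfrac1{1+\gamma},\\[3mm]\dfrac{1-c}{c+2\sqrt{\gamma c(1-c)}},&c>\dfrac1{1+\gamma}.\end{cases}
\]
The two expressions for $\Lambda$ agree at $c=1/(1+\gamma)$.

Algorithm~\ref{alg} maintains a point $y\in P$ as a guess of $\one_{S^*}$. In each round it pulls $y$ toward a uniform vector,
\begin{equation}\label{eq:blend}
x=\lambda y+(1-\lambda)c\one_V,
\end{equation}
draws an independent set with marginals $x$, and updates $y$ with a score vector $g$. The slope $\lambda$ and the scores are given by one of two rules, defined below. The forward rule attains $\psi_1$ and the two-sided rule attains $\psi_2$. A blend of the form~\eqref{eq:blend} is used in~\cite{fss} to round the linear program of maximum coverage. For coverage functions under a cardinality constraint with $c>1/2$, the ratio obtained there coincides with $\psi_2(1,c)$.

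\begin{algorithm}[ht]
\caption{Blended Sampling over a Matroid}\label{alg}
\begin{algorithmic}
\Require set function $f$, matroid $(V,\F)$ of density $d$, ratio $\gamma$, accuracy $\delta\in(0,1)$
\State $c=d-\delta/(2n)$, \ $L=nf_{\max}/\gamma^2$, \ $J=\lceil16n^4/(\gamma^4\delta^2)\rceil$, \ $y^1=0$
\State select the forward rule if $\psi_1(\gamma,c)\ge\psi_2(\gamma,c)$, and the two-sided rule otherwise
\For{$j=1,\dots,J$}
\State form $x$ from $y^j$ by~\eqref{eq:blend}
\State draw $Z^j$ and the sets $Z_v^\pm$ by Lemma~\ref{lem:sample}, with $\xi=\delta/(4J)$
\State compute the score vector $g^j$ of the selected rule
\State $y^{j+1}\gets$ Euclidean projection of $y^j+g^j/(L\sqrt J)$ onto $P$
\EndFor
\State \Return a maximal independent set $S^{\mathrm B}$ that contains the best of $Z^1,\dots,Z^J$
\end{algorithmic}
\end{algorithm}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
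For every instance of Problem~\eqref{eq:prob} with $f(S^*)>f(\emptyset)$, Algorithm~\ref{alg} returns a set $S^{\mathrm B}\in\F$ with
\begin{equation}\label{eq:main}
\frac{\E f(S^{\mathrm B})-f(\emptyset)}{f(S^*)-f(\emptyset)}\ge\psi(\gamma,d)-\delta .
\end{equation}
Whenever the right-hand side is positive, the running time is polynomial in $n$ and $1/\delta$.
\end{theorem}

The plan is to show that, for every $y\in P$, each rule satisfies
\begin{equation}\label{eq:cert}
\psi_i(\gamma,c)f(S^*)\le\E f(Z)+\E\langle g,\one_{S^*}-y\rangle .
\end{equation}
Thus either the sampled set is good, or the scores point from $y$ toward $S^*$. The regret bound for projected gradient steps~\cite{zink} shows that the second case cannot persist. In the following lemmas, $0<c<d$ and $0\le\lambda<1$. Hence $x$ is interior to $P$, and we take $Z$ and $Z_v^\pm$ with the exact distribution of Lemma~\ref{lem:sample}.

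\subsection{The Forward Rule}
This rule adapts the measured continuous greedy process of~\cite{fns}. We run the process inside the independent set $Z$, so that no rounding is needed afterwards. Let
\[
\tau=-\frac{\ln(1-c)}c=\sum_{k\ge0}\frac{c^k}{k+1},\qquad\lambda=(1-c)\tau=1-\sum_{k\ge1}\frac{c^k}{k(k+1)}\le1-\frac c2 .
\]
The concave function $y\mapsto1-e^{-\tau y}$ has value $c$ and slope $\lambda$ at $y=c$. Therefore $1-e^{-\tau y_v}\le x_v$ for all $v$. Draw independent uniform numbers $U_v\in[0,1]$, and for $t\in[0,\tau]$ put
\[
N_t=\{v:U_v<(1-e^{-y_vt})/x_v\}.
\]
The score is $g_v=\tau e^{\gamma(t-\tau)}e^{-y_vt}\rho_v(Z_v^-\cap N_t)$, where $t$ is drawn uniformly from $[0,\tau]$.

\begin{lemma}\label{lem:fwd}
The forward rule satisfies~\eqref{eq:cert} with $i=1$.
\end{lemma}
\begin{proof}
For fixed $t$, let $R_t=Z\cap N_t$, $\Phi(t)=\E f(R_t)$ and $w_v(t)=e^{-y_vt}\,\E\rho_v(Z_v^-\cap N_t)$. Given $Z$, the expectation of $f(R_t)$ is multilinear in the probabilities $(1-e^{-y_vt})/x_v$. Differentiating and using~\eqref{eq:couple}, we get
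\[
\Phi'(t)=\sum_v\frac{y_ve^{-y_vt}}{x_v}\,\E\big[\one_Z(v)\rho_v(R_t\setminus\{v\})\big]=\langle w(t),y\rangle .
\]
Now add the nodes of $S^*\setminus R_t$ to $R_t$ one at a time. Since $Z_v^-\cap N_t\subset R_t$, monotonicity and~\eqref{eq:gamma} give
\[
\gamma\big(f(S^*)-f(R_t)\big)\le\sum_{v\in S^*\setminus R_t}\rho_v(Z_v^-\cap N_t).
\]
Conditionally on $Z_v^-$ and $(U_u)_{u\ne v}$, the event $v\notin R_t$ has probability $e^{-y_vt}$. Taking expectations yields
\[
\gamma f(S^*)\le\gamma\Phi(t)+\langle w(t),\one_{S^*}\rangle=\gamma\Phi(t)+\Phi'(t)+\langle w(t),\one_{S^*}-y\rangle .
\]
Multiply by $e^{\gamma(t-\tau)}$ and integrate over $[0,\tau]$. The claim follows because $1-e^{-\gamma\tau}=\psi_1$, $\Phi(0)=0$ and $\Phi(\tau)\le\E f(Z)$.
\end{proof}

\subsection{The Two-Sided Rule}
The forward rule uses~\eqref{eq:gamma} only to bound the value of the optimal nodes that $Z$ misses. The same inequality also gives a lower bound on what the nodes of $Z\setminus S^*$ contribute. The next lemma provides a slope that balances the two effects.

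\begin{lemma}\label{lem:slope}
There is an explicit $\lambda\in[0,1-c/3]$ such that, for all $y\in[0,1]$ and $x=c+\lambda(y-c)$,
\[
\varphi:=\Lambda x\big(1-x+\gamma(1-y)x\big)-y(1-x)^2\ge0 .
\]
\end{lemma}
\begin{proof}
First let $c\le1/(1+\gamma)$, and take $\lambda=(1-c+\gamma c)/(1+2\gamma c)$. Then
\[
1-\lambda=\frac{c(1+\gamma)}{1+2\gamma c}\ge\frac c2 .
\]
At $x=y=c$ we have $\varphi=0$, $\partial_x\varphi=\Lambda(1+2\gamma c)$ and $\partial_y\varphi=-\Lambda(1-c+\gamma c)$. Along the line $x=c+\lambda(y-c)$, the cubic $\varphi$ is therefore $(y-c)^2$ times an affine function of $y$. It suffices to check the endpoints. At $y=0$, clearly $\varphi\ge0$. At $y=1$, we need $(1+\Lambda)(1-x)\le\Lambda$, where $1-x=(1-c)(1-\lambda)$. This reads $c(1+\gamma)(2-c+\gamma c)\le1+2\gamma c$, which simplifies to $\gamma^2c^2\le(1-c)^2$ and holds by assumption.

Now let $c>1/(1+\gamma)$, and put $s=\sqrt{c/(\gamma(1-c))}\ge1$. Then $\gamma\Lambda=1/(s(s+2))$ and $c\Lambda=(1-c)s/(s+2)$. Take $\lambda=2/\big((s+2)(1+\Lambda)\big)\le2/3$. These identities give $(1+\Lambda)x-1=-2(1-y)/(s+2)$. Hence
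\[
\varphi=(1-y)\Big((1-x)^2-\frac{2(1-x)}{s+2}+\frac{x^2}{s(s+2)}\Big)=\frac{(1-y)\big(s(1-x)-x\big)^2}{s(s+2)}\ge0 .\qedhere
\]
\end{proof}

The two-sided rule uses this $\lambda$. Assign to each node the weight
\[
\omega_v=\frac{1-x_v}{1-x_v+\gamma(1-y_v)x_v}\in(0,1].
\]
Name the nodes $1,\dots,n$ so that $\omega_1\ge\dots\ge\omega_n$. Let $V_v=\{1,\dots,v\}$ and $V_0=\emptyset$. Define
\[
a_v=\rho_v(Z_v^-\cap V_{v-1}),\qquad b_v=\rho_v\big((Z_v^+\cap V_{v-1})\cup(V\setminus V_v)\big).
\]
The score is $g_v=\psi_2\,\omega_v\big((1-x_v)a_v/\gamma+\gamma x_vb_v\big)$.

\begin{lemma}\label{lem:two}
The two-sided rule satisfies~\eqref{eq:cert} with $i=2$.
\end{lemma}
\begin{proof}
We use hybrid sets, as in the analysis of the double greedy algorithm~\cite{bfns}:
\[
O_v=(Z\cap V_v)\cup(S^*\setminus V_v),\qquad Y_v=(Z\cap V_v)\cup(V\setminus V_v).
\]
Then $O_0=S^*$ and $O_n=Y_n=Z$. Since $O_v\subset Y_v$, the differences $D_v=f(Y_v)-f(O_v)$ are nonnegative, and $D_n=0$. Because the weights are sorted,
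\[
\sum_{v=1}^n(1-\omega_v)(D_{v-1}-D_v)=(1-\omega_1)D_0+\sum_{v=1}^{n-1}(\omega_v-\omega_{v+1})D_v\ge0 .
\]
Adding this sum to $f(S^*)-f(Z)=\sum_v\big(f(O_{v-1})-f(O_v)\big)$ gives
\begin{equation}\label{eq:abel}
f(S^*)-f(Z)\le\sum_v\Big[\omega_v\big(f(O_{v-1})-f(O_v)\big)+(1-\omega_v)\big(f(Y_{v-1})-f(Y_v)\big)\Big].
\end{equation}

Write $o_v=\one_{S^*}(v)$, $\bar a_v=\E a_v$ and $\bar b_v=\E b_v$. We have
\[
f(O_{v-1})-f(O_v)=\big(o_v-\one_Z(v)\big)\,\rho_v(O_v\setminus\{v\}).
\]
Since $Z_v^-\subset Z\setminus\{v\}\subset Z_v^+$, the set $O_v\setminus\{v\}$ lies between the two sets that define $a_v$ and $b_v$. So~\eqref{eq:gamma} gives $\gamma b_v\le\rho_v(O_v\setminus\{v\})\le a_v/\gamma$. By~\eqref{eq:couple}, the event $v\in Z$ has probability $x_v$ and is independent of $(a_v,b_v)$. Hence
\begin{equation}\label{eq:O}
\E\big[f(O_{v-1})-f(O_v)\big]\le o_v(1-x_v)\bar a_v/\gamma-(1-o_v)\gamma x_v\bar b_v .
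\end{equation}
Also by~\eqref{eq:couple}, $f(Y_{v-1})-f(Y_v)=(1-\one_Z(v))b_v$ and $f(Z)=\sum_v\one_Z(v)a_v$. Thus
\begin{equation}\label{eq:Y}
\E\big[f(Y_{v-1})-f(Y_v)\big]=(1-x_v)\bar b_v,\qquad\E f(Z)=\sum_vx_v\bar a_v .
\end{equation}

Insert~\eqref{eq:O} and~\eqref{eq:Y} into~\eqref{eq:abel}, and write $o_v=y_v+(o_v-y_v)$. The terms that contain $o_v-y_v$ add up to $\E\langle g,\one_{S^*}-y\rangle/\psi_2$. In the remaining terms, the coefficient of $\bar b_v$ is
\[
(1-\omega_v)(1-x_v)-\omega_v\gamma(1-y_v)x_v=0
\]
by the choice of $\omega_v$. The coefficient of $\bar a_v$ is $\omega_vy_v(1-x_v)/\gamma$, which is at most $\Lambda x_v/\gamma$ by Lemma~\ref{lem:slope}. Therefore
\[
f(S^*)-\E f(Z)\le\frac\Lambda\gamma\,\E f(Z)+\frac1{\psi_2}\,\E\langle g,\one_{S^*}-y\rangle .
\]
Since $1+\Lambda/\gamma=1/\psi_2$, this is~\eqref{eq:cert}.
\end{proof}

\subsection{Proof of the Guarantee}
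\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that all samples are exact. Marginal gains are at most $f_{\max}/\gamma$, and $\tau\le1/(1-c)\le n$. So both rules give $g^j\in[0,L]^n$. Let $\eta=1/(L\sqrt J)$. Projection onto $P$ does not increase the distance to $\one_{S^*}$, and hence
\[
\|y^{j+1}-\one_{S^*}\|_2^2\le\|y^j-\one_{S^*}\|_2^2-2\eta\langle g^j,\one_{S^*}-y^j\rangle+\eta^2nL^2 .
\]
Summing over $j$ gives
\[
\frac1J\sum_{j=1}^J\langle g^j,\one_{S^*}-y^j\rangle\le\frac{nL}{\sqrt J}\le\frac\delta4f(S^*).
\]
Apply Lemma~\ref{lem:fwd} or Lemma~\ref{lem:two} conditionally on $y^j$, and average over $j$. We obtain $\E\max_jf(Z^j)\ge(\psi(\gamma,c)-\delta/4)f(S^*)$. The run with approximate samples can be coupled to agree with the exact run except with probability $J\xi=\delta/4$. This costs at most another $\delta f(S^*)/4$.

Next we compare $\psi(\gamma,c)$ with $\psi(\gamma,d)$. For $c\in(0,1-1/n]$ we have $|\partial_c\psi_1|\le\tau'(c)\le1/(1-c)\le n$ and $|\partial_c\psi_2|\le\frac14|\partial_c\ln\Lambda|\le n$. Hence $\psi(\gamma,c)\ge\psi(\gamma,d)-\delta/2$, and~\eqref{eq:main} follows.

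It remains to bound the running time. We have $c\ge1/(2n)$, and $P$ contains the cube of half-width $\delta/(2n)$ centered at $c\one_V$. Both rules have $1-\lambda\ge c/3$, so Lemma~\ref{lem:sample} applies with $\zeta=\delta/(12n^2)$. Projection onto $P$ is a separable convex quadratic problem over a polymatroid. It reduces to polynomially many submodular minimizations~\cite{groen}, each of which takes polynomial time~\cite{schrijver}. Finally,
\begin{equation}\label{eq:lip}
0\le\partial_\gamma\psi_1\le\tau\le n,\qquad0\le\partial_\gamma\psi_2\le\partial_\gamma(\gamma/\Lambda)\le4n ,
\end{equation}
so $\psi(\gamma,d)\le4n\gamma$. If $\psi(\gamma,d)>\delta$, then $1/\gamma\le4n/\delta$, and $J$ is polynomial in $n$ and $1/\delta$.
\end{proof}

Since $-\ln(1-d)/d>1+d/2$, we have $\psi(\gamma,d)>1-e^{-\gamma(1+d/2)}>1-e^{-\gamma}$ on every matroid. Moreover, $\Lambda\le1-c$ in both cases of its definition, so
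\begin{equation}\label{eq:simple}
\psi(\gamma,d)\ge\frac{\gamma}{\gamma+1-d}.
\end{equation}
As $\gamma\to0$, this improves on $1-e^{-\gamma}$ by the factor $1/(1-d)$. For actuator placement, $S^{\mathrm B}$ is a capable set of size $K$, the density is bounded by Lemma~\ref{lem:dens}, and
\[
\frac{F(\emptyset)-\E F(S^{\mathrm B})}{F(\emptyset)-F(S^*)}\ge\psi(\gamma,d)-\delta .
\]

The greedy algorithm does not profit from density in this way. Let $V=\{1,2,3\}$, and call a set independent unless it contains $\{1,2\}$, so that $d=1/2$. Let $f=1+1/\gamma$ on the sets that properly contain $\{2\}$, and $f=1$ on the other nonempty sets. This function is $\gamma$-submodular. The greedy algorithm may return $\{1,3\}$, with ratio $\gamma/(1+\gamma)$, while $\psi_2(\gamma,1/2)=1-(1+\gamma)^{-2}$.

\section{Tightness of the Guarantee}\label{sec:tight}
We now fix a rational $c\in(0,1)$ and consider the constraint $|S|\le K=cn$, which has density $c$. We call a number $R$ a \emph{barrier} for $(\gamma,c)$ if, for every $\delta>0$, there is $\kappa>0$ with the following property. For all large $n$ with $cn$ integral, every randomized algorithm that makes at most $e^{\kappa n}$ evaluations has expected ratio at most $R+\delta$ on some nondecreasing $\gamma$-submodular function.

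\begin{theorem}\label{thm:hard}
Let $\mu=\gamma/c$.
\begin{enumerate}
\item[(a)] If $c\le1/2$, then $\psi(\gamma,c)$ is a barrier, except possibly when
\begin{equation}\label{eq:window}
2\gamma(1-c)<\mu-1<2\gamma(1-c)^{\mu-1}.
\end{equation}
In that case, $\psi(\gamma,c)+0.01$ is a barrier.
\item[(b)] If $\gamma=1$, then $\psi(1,c)$ is a barrier for every $c$.
\item[(c)] For all $\gamma$ and $c$, the number $(1+\gamma)\psi(\gamma,c)$ is a barrier.
\end{enumerate}
\end{theorem}

The window~\eqref{eq:window} is narrow. For $\gamma=1/2$, it is roughly $0.282<c<0.293$.

The proof hides the optimal set by symmetry, following~\cite{vondrak,fss}. Let $\Delta=\{(p,q):0\le q\le p\le1\}$. Here $p$ and $q$ will be the fractions of optimal and of other nodes that a set contains. Consider a continuous function $H$ on $\Delta$ that is $C^1$ on each of finitely many closed convex polygons covering $\Delta$, with $H(0,0)=0<H(1,0)$. Put $G(t)=H(t,t)$. We call $H$ a \emph{profile} if there are continuous functions $\alpha,\beta\ge0$ on $\Delta$, nonincreasing in both variables, such that on every piece
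\begin{equation}\label{eq:box}
\begin{aligned}
&\gamma\alpha\le H_p\le\alpha,&&\gamma\beta\le H_q\le\beta,\\
&\gamma\alpha\le cG'\le\alpha,&&\gamma\beta\le(1-c)G'\le\beta.
\end{aligned}
\end{equation}
Subscripts denote partial derivatives. The second line is required on the diagonal only.

\begin{lemma}\label{lem:lift}
If $H$ is a profile, then $G(c)/H(1,0)$ is a barrier.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$. For $(p,q)\in[0,1]^2$, let $\sigma=cp+(1-c)q$ and
\[
\pi(p,q)=\begin{cases}(\sigma,\sigma),&p-q\le\eta,\\(p-(1-c)\eta,\ q+c\eta),&p-q\ge\eta.\end{cases}
\]
This map is continuous, takes values in $\Delta$, and preserves the coordinatewise order. For a set $O$ of size $K$, define $f_O(S)=H(\pi(p,q))$ with $p=|S\cap O|/K$ and $q=|S\setminus O|/(n-K)$.

The derivative of $H\circ\pi$ in $p$ is either $cG'(\sigma)$ or $H_p\circ\pi$. By~\eqref{eq:box}, the marginal gain of a node of $O\setminus S$ is therefore between $\gamma$ and $1$ times $\int_0^{1/K}\alpha(\pi(p+z,q))\,dz$. This integral is nonnegative and does not increase as $S$ grows. The same argument with $\beta$ applies to the nodes outside $O$. Hence $f_O$ is nondecreasing and satisfies~\eqref{eq:gamma}.

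Choose $O$ uniformly at random. For a fixed set $S$, we have $\E p=\sigma=|S|/n$ and $p-\sigma=(1-c)(p-q)$. Hoeffding's inequality for sampling without replacement~\cite{hoeff} gives $\Pr[p-q>\eta]\le e^{-2\kappa n}$, where $\kappa=c(1-c)^2\eta^2$. Outside this event, $f_O(S)=G(|S|/n)$.

Fix the random bits of the algorithm and run it on $S\mapsto G(|S|/n)$. Its queries and its output do not depend on $O$. With probability $1-o(1)$, all of them have $p-q\le\eta$. The run on $f_O$ is then identical and returns a set of value at most $G(c)$. On the other hand, $f_O(O)=H(1-(1-c)\eta,c\eta)$, which tends to $H(1,0)$ as $\eta\to0$. Averaging over the random bits and over $O$ proves the claim.
\end{proof}

Theorem~\ref{thm:hard} follows by exhibiting suitable profiles, which we do in the Appendix.

\section{Implementation and Numerical Comparison}\label{sec:impl}
\subsection{Inputs of the Algorithm}
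The density is one of at most $n^2$ fractions. A candidate $c$ is tested by minimizing the submodular function $r(U)-c|U|$, so $d$ can be found in polynomial time. For actuator placement, each independence test is a maximum flow computation~\cite{guo21}.

The submodularity ratio need not be known. We can run Algorithm~\ref{alg} with every multiple of $\delta/(4n)$ in $(0,1]$ in place of $\gamma$, and keep the best output. By~\eqref{eq:lip}, this lowers the guarantee by at most $\delta$.

\subsection{Comparison of the Guarantees}
Table~\ref{tab} evaluates the formulas. The starred entries are optimal by Theorem~\ref{thm:hard}.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$\gamma$&$\frac{\gamma^3}{\gamma^3+1}$ \cite{guo19}&$\frac\gamma{1+\gamma}$ \cite{gatmiry}&$1-e^{-\gamma}$ \cite{lu,fu}&$\psi(\gamma,\frac14)$&$\psi(\gamma,\frac12)$&$\psi(\gamma,\frac34)$\\
\midrule
$0.1$&$0.001$&$0.091$&$0.095$&$0.120^*$&$0.174^*$&$0.301$\\
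$0.5$&$0.111$&$0.333$&$0.393$&$0.438^*$&$0.556^*$&$0.732$\\
$1$&$0.500$&$0.500$&$0.632$&$0.684^*$&$0.750^*$&$0.866^*$\\
\bottomrule
\end{tabular}
\caption{Guarantees for Problem~\eqref{eq:prob}. For $\gamma=1$, the ratio of~\cite{fns} at the three densities is $0.684$, $0.750$ and $0.843$.}\label{tab}
\end{table}

\section{Conclusions}
We showed that the density of a matroid yields a guarantee above $1-e^{-\gamma}$ for every nondecreasing $\gamma$-submodular objective. For structural controllability constraints, the density is at least the fraction of nodes that can be actuated beyond the required minimum. The guarantee is optimal for submodular objectives, and for all $\gamma$ when $d\le1/2$ outside the window~\eqref{eq:window}.

We have not determined the exact threshold inside that window, nor for $d>1/2$ with $\gamma<1$. Our barriers concern the class~\eqref{eq:prob}, so they do not exclude better guarantees that exploit the Gramian structure of the energy metric. As in~\cite{guo19}, the bound on the energy is relative to $F(\emptyset)$ and can be loose when $\epsilon$ is very small.

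\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:hard}(a)}
Let $c\le1/2$. In each of three cases, we verify~\eqref{eq:box} and apply Lemma~\ref{lem:lift}.

\medskip\noindent\emph{Case 1: $\mu\ge2$.} Take
\[
H=1-(1-p)(1-q)^{\mu-1},\qquad\alpha=(1-q)^{\mu-1},\qquad\beta=(\mu-\gamma)(1-p)(1-q)^{\mu-2}.
\]
Then $H_p=\alpha$ and $H_q=\frac{\mu-1}{\mu-\gamma}\beta$. The fraction lies in $[\gamma,1]$, because
\[
\mu-1-\gamma(\mu-\gamma)=(1-\gamma)(\mu-1-\gamma)\ge0 .
\]
On the diagonal, $cG'=\gamma\alpha$ and $(1-c)G'=\beta$. The barrier is $1-(1-c)^\mu=\psi_1$.

\medskip\noindent\emph{Case 2: $\mu<2$ and $\mu-1\ge2\gamma(1-c)^{\mu-1}$.} Let $u(q)=\big(\frac{1-q}{1-c}\big)^{\mu-1}$ for $q\le c$, and $u(q)=\frac{1-q}{1-c}$ for $q\ge c$. Take
\[
H=u(0)-(1-p)u(q),\qquad\alpha=u(q),\qquad\beta=2(1-p).
\]
Then $H_p=\alpha$. The function $-u'$ is nondecreasing, from $(\mu-1)(1-c)^{1-\mu}\ge2\gamma$ to $1/(1-c)\le2$. Hence $\gamma\beta\le H_q\le\beta$.

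At a diagonal point $t>c$, we have $(1-c)G'=\beta$ and $cG'=2c\alpha$, where $\gamma<2c\le1$. At $t<c$, we have $G'=\mu u$, so $cG'=\gamma\alpha$. Moreover,
\[
\gamma\beta\le H_q=(\mu-1)u\le(\mu-\gamma)u=(1-c)G'\le\mu(1-t)\le\beta,
\]
where we used $u(t)\le(1-t)/(1-c)$. The barrier is $1-(1-c)/u(0)=\psi_1$.

\medskip\noindent\emph{Case 3: $\mu<2$ and $\mu-1<2\gamma(1-c)^{\mu-1}$.} Let $k=\max\{2\gamma(1-c),\mu-1\}$. Since $2\gamma(1-c)=2\mu c(1-c)\le\mu/2$ and $\mu-1\le\mu/2$, we have $k\le\mu/2$. It follows that each of the numbers
\begin{equation}\label{eq:list}
k,\qquad\mu-k,\qquad\frac\mu2,\qquad2c,\qquad\frac k{2(1-c)},\qquad\frac1{2(1-c)}
\end{equation}
lies in $[\gamma,1]$. Let $u(q)=1+k\frac{c-q}{1-c}$ for $q\le c$, and $u(q)=\frac{1-q}{1-c}$ for $q\ge c$. Put
\[
\Gamma=\mu\int_0^cu=\gamma\Big(1+\frac{kc}{2(1-c)}\Big).
\]
Take $\alpha=u(q)$, $\beta=2(1-c)u(p)$ and
\[
H=\begin{cases}\mu\int_0^pu-k\,u(p)(p-q),&p\le c,\\\Gamma+1-c-(1-p)u(q),&p\ge c.\end{cases}
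\]
Both expressions equal $\Gamma-k(c-q)$ at $p=c$. The derivatives are as follows.
\begin{itemize}
\item For $p<c$, we have $H_p=(\mu-k)u(p)+k\big(u(q)-u(p)\big)$ with $u(q)\ge u(p)$, and $H_q=\frac k{2(1-c)}\beta$.
\item For $p>c$, we have $H_p=\alpha$. Also $H_q=\frac k{2(1-c)}\beta$ if $q<c$, and $H_q=\frac1{2(1-c)}\beta$ if $q>c$.
\item On the diagonal, the pair $\big(cG',(1-c)G'\big)$ equals $(\gamma\alpha,\frac\mu2\beta)$ for $t<c$, and $(2c\alpha,\beta)$ for $t>c$.
\end{itemize}
By~\eqref{eq:list}, $H$ is a profile. The barrier is $R=\Gamma/(\Gamma+1-c)$. If $\mu-1\le2\gamma(1-c)$, then $\Gamma$ equals $\Gamma_0=\gamma(1+\gamma c)$, and $R=\psi_2$.

Otherwise~\eqref{eq:window} holds, $1<\mu<2$ and $k=\mu-1$. The derivative of $z/(z+1-c)$ with respect to $\ln z$ is at most $1/4$. The right inequality of~\eqref{eq:window} and Bernoulli's inequality then give
\[
R-\psi_2\le\frac{\Gamma-\Gamma_0}{4\Gamma_0}\le\frac{\gamma c}4\big((1-c)^{\mu-2}-1\big)\le\frac{\mu(2-\mu)c^3}{4(1-c)} .
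\]
The left inequality of~\eqref{eq:window} is equivalent to $2-\mu<\mu(1-2c)^2$. Hence $R-\psi_2\le2c^3(1-2c)^2$. On $[0,1/2]$, this bound is largest at $c=0.3$, where it equals $0.00864$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}(b)}
For $c\le1/2$, Case~1 applies. Let $c>1/2$, and put $m=n-K$, $s=\sqrt{c/(1-c)}$ and $t=1/(1+s)$. Split $V$ into a set $V'$ of size $2m$ and the rest $V''$. On $V'$, use the function $f_O$ from the proof of Lemma~\ref{lem:lift}, for density $1/2$ and the profile $H=1-(1-p)(1-q)$ of Case~1. The function
\[
f(S)=f_O(S\cap V')+\frac tm|S\cap V''|
\]
is nondecreasing and submodular, and $f(V)=1+t(s^2-1)=s$. The set $O\cup V''$ is feasible, and its value tends to $s$ as $\eta\to0$.

As in Lemma~\ref{lem:lift}, with probability $1-o(1)$ the output $S$ has $f_O(S\cap V')=1-z^2$, where $z$ is the fraction of $V'$ that $S$ omits. Feasibility forces $S$ to omit at least $m(1-2z)$ nodes of $V''$. Hence
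\[
s-f(S)\ge z^2+t(1-2z)\ge t-t^2=\frac s{(1+s)^2}.
\]
So $1-(1+s)^{-2}$ is a barrier. It equals $\psi_2(1,c)$, because $\Lambda=1/(s(s+2))$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}(c)}
With $\sigma=cp+(1-c)q$, take $\alpha=c$, $\beta=1-c$ and
\[
H=\gamma\sigma+(1-\gamma)\max\{0,\ \sigma-c,\ c(p-c)\}.
\]
Each of $H_p/c$, $H_q/(1-c)$ and $G'$ equals $\gamma$ or $1$, so $H$ is a profile. Its barrier is $\gamma/(1-c+\gamma c)$. Since $(1+\gamma)(1-c+\gamma c)\ge\gamma+1-c$, inequality~\eqref{eq:simple} shows that this barrier is at most $(1+\gamma)\psi(\gamma,c)$.\qed

\end{document}
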